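# The minimax exponent of robust estimation in partially linear models with a multivariate baseline function

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the linear part of a partially linear model can be estimated under heavy-tailed errors. The baseline function is $s$-Hölder on $[0,1]^d$. The covariates are bounded and of fixed dimension, with a known nondegenerate distribution. The errors are conditionally symmetric with tail index $\alpha\ge 2/3$, and their law may depend on the covariates. We show that root-$n$ estimation is possible if and only if $d\le 2s$ or $\alpha>2$. When $d>2s$, the minimax rate is $(\log n/n)^{1/2}$ for $\alpha=2$ and $n^{-r+o(1)}$ for $\alpha<2$, where $r<1/2$ solves a quadratic equation. For example, $r=(1+1/\sqrt7)/3$ when $s=2$, $d=6$ and $\alpha=1$. The lower bounds hold even if every conditional error density is within a factor $1\pm\eta$ of a known Student density, for any fixed $\eta>0$.

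**Keywords** partially linear models, robust estimation, heavy tails, minimax lower bound, curse of dimensionality

**MSC(2020)** 62G35, 62C20, 62G20

## 1 Introduction

Suppose that we observe $n$ independent copies of $(x,z,Y)$, where $x=(X_1,\dots,X_p)^\top$, $z\in[0,1]^d$ and
$$Y=\beta^\top x+\nu(z)+\varepsilon. \tag{1.1}$$
The baseline function $\nu$ has Hölder smoothness $s$. Given $(x,z)$, the error is symmetric about zero and its tail probabilities are $O(t^{-\alpha})$. Symmetry is the most favorable setting for robust estimation, because all the usual even loss functions then target the same $\beta$.

The partial-residual method of Robinson [9] and Speckman [10] removes $\nu$ by centering $x$ and $Y$ given $z$. Zhu, Li and Cui [15] combined it with a robust loss, and obtained parametric rates and oracle properties for $p=o(\sqrt n)$. Two restrictions remain in that work. Its bandwidth conditions, $nh^8\to0$ and $nh^{2d}\to\infty$, require $d\le3$, and its discussion anticipates a curse of dimensionality for larger $d$. Its proofs also treat the slope of $t\mapsto E\{\psi(\varepsilon+t)\mid x,z\}$ as free of the covariates, where $\psi$ is the score function.

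If the covariate distribution is known, neither heavy tails nor heteroscedasticity alone produces a curse of dimensionality. Write $\tilde x=x-E(x\mid z)$. For independent errors, $\tilde x\psi(Y-\beta^\top\tilde x)$ has mean zero for every bounded $\psi$. For heteroscedastic errors of bounded variance, least squares on $\tilde x$ is root-$n$ consistent. Neither fact uses any smoothness of $\nu$. The question is what happens when both features are present.

The existing theory does not answer this question. Lee [5] treats efficient partially linear quantile regression in the root-$n$ regime. Robins et al. [7, 8] showed, for related functionals, that root-$n$ estimation requires the smoothness indices of two nuisance functions to sum to at least $d/2$. The recent lower bounds for (1.1) in [2, 4] arise from not knowing $E(x\mid z)$. For linear regression with $1<\alpha<2$ moments, the optimal rate is $n^{-(1-1/\alpha)}$ [11, 12], but the errors there are not assumed symmetric.

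This paper shows that, for $2/3\le\alpha\le2$, no procedure is uniformly root-$n$ consistent once $d>2s$. For the twice differentiable baselines of [15], the last admissible dimension is thus $d=4$. The threshold agrees with that of [8] if the error law is regarded as a nuisance function of smoothness zero. Our main result is the exponent beyond the threshold, which depends on the tail and is typically irrational. To our knowledge, both the lower bound and the matching upper bound are new.

The first level of our prior follows the idea in [8] of perturbing two nuisance functions in a correlated way. As in Aronow and Lopatto [1], we use bumps whose squares sum to one and factor the likelihood over clusters of design points. Our estimator is related to higher order influence functions [7], and uses separate subsamples as in [6] and growing truncation levels as in [11]. The new ingredient in both bounds is a hierarchy that couples spatial scales with outlier sizes.

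Section 2 gives the lower bound and Section 3 the estimator. Section 4 lists some values of the exponent, and Section 5 discusses the limitations. The conditions and proofs are collected in the Appendix.

## 2 A minimax lower bound

The law of $o=(x,z)$ is known throughout. Let $\mathcal P_\alpha$ consist of the models (1.1) with $\|\beta\|\le1$, $\nu$ in the unit $s$-Hölder ball, and conditionally symmetric errors satisfying $\Pr(|\varepsilon|>t\mid o)\le Mt^{-\alpha}$ for $t\ge1$.

Let $f_\alpha$ be the Student density with $\alpha$ degrees of freedom, and fix $0<\eta<1$. In the class $\mathcal S_{\alpha,\eta}$, the tail bound is replaced by the requirement that the conditional error density lie between $(1-\eta)f_\alpha$ and $(1+\eta)f_\alpha$. We take $M$ large enough that $\mathcal S_{\alpha,\eta}\subset\mathcal P_\alpha$.

### 2.1 The exponent

For $0<\alpha<2$, put $\sigma=\min(s/d,1/2)$ and define $\kappa>0$ and $r$ by
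$$(1+\kappa)(1+\sigma\kappa)=\frac2\alpha,\qquad r=\frac{1+\sigma\kappa}{2+\kappa}. \tag{2.1}$$
If $d\le2s$, then $r=1/2$. Otherwise $r$ is the root in $(\sigma,1/2)$ of
$$2(r-\sigma)^2=\alpha(1-2\sigma)\,r\,(1-\sigma-r).$$

Both bounds use the same sequence of scales. Let $u=r-\sigma$ and $\lambda=\sigma(1+\kappa)/\{1+\sigma(1+\kappa)\}$. For $l\ge0$, set
$$\delta_l=n^{-\sigma-u\lambda^l},\quad w_l=\frac{\delta_l}{\delta_{l+1}},\quad T_l=w_l^{-1/\alpha},\quad v_l=w_lT_l^2,\quad \rho_l=n\delta_l^{1/\sigma}. \tag{2.2}$$
Errors of size $T_l$ occur with probability about $w_l$, and truncation at $T_l$ leaves variance about $v_l$. When $d\ge2s$, a Hölder bump of height $\delta_l$ covers about $\rho_l$ observations on average.

### 2.2 The lower bound

**Theorem 1.** *Assume Condition* (A1) *in Appendix A, and let $2/3\le\alpha<2$ and $d>2s$. For every $r'>r$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_{\mathcal S_{\alpha,\eta}}\Pr\big(|\hat\beta_1-\beta_1|\ge n^{-r'}\big)\ge\frac12 .$$
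*The dimension $p$ may depend on $n$, and the bound remains true if $\beta_2=\dots=\beta_p=0$ is known.*

Thus variable selection cannot restore the parametric rate. An oracle that knows $\nu$ and the active covariate attains that rate by Huber regression, so no procedure has the oracle property uniformly over this class.

The construction works as follows. We add small random bumps to $\nu$ and correlate the chance of a very large error with these bumps and with $X_1$. The remaining observations then carry a selection bias that cancels the effect of $\beta_1$. This could be detected if a neighbor of an outlier revealed the bump. We therefore hide the bumps by the same device, using wider bumps and smaller outliers, and repeat. Level $l$ uses outliers of size $T_l$ to hide a signal of size about $\delta_l$.

## 3 An estimate attaining the exponent

### 3.1 The estimation procedure

Let $\psi$ be a smooth version of Huber's score [3]. It is odd and twice continuously differentiable, $0\le\psi'\le1$, $\psi(y)=y$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Write $\psi_T(y)=T\psi(y/T)$, and let $A$ be a large constant.

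Use $\lfloor n/2\rfloor$ observations for a pilot fit. Let $\mathcal N$ be a smallest $n^{-\sigma/2}$-net, in the supremum norm, of the admissible regression functions $\beta^\top x+\nu(z)$, chosen from among these functions. Let $\check\mu=\check\beta^\top x+\check\nu(z)$ minimize over $\mathcal N$ the empirical risk for the loss $y\mapsto\int_0^y\psi_A$.

Put $m=\lfloor\frac12\log_2n\rfloor$. From the other observations take disjoint blocks $I_0,\dots,I_m$ of sizes $n_l=\lfloor n2^{-l-2}\rfloor$, and let $e_i=Y_i-\check\mu(o_i)$.

For $l\ge1$, divide $[0,1]^d$ into $k_l=\lceil(n_l/\rho_l)^{1/d}\rceil^d$ equal cubes. Let $\Pi_l$ denote the $L^2(dz)$ projection onto piecewise polynomials of degree less than $s$, and also its kernel. With $\bar x(z)=E(x\mid z)$, $\Sigma=E\tilde x\tilde x^\top$ and $f_z$ the density of $z$, define
$$K_l(o,o')=\frac{\Pi_l(z,z')}{f_z(z')}+\{x-(\Pi_l\bar x)(z)\}^\top\Sigma^{-1}\tilde x'.$$
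Starting from $D_{m+1}=0$, compute in decreasing order of $l$
$$\hat e_i=\psi_{AT_l}(e_i)+\{1-\psi_{AT_l}'(e_i)\}D_{l+1}(o_i)\quad(i\in I_l),\qquad D_l(o)=\frac1{n_l}\sum_{i\in I_l}K_l(o,o_i)\hat e_i\quad(l\ge1).$$
The final estimate is
$$\hat\beta=\check\beta+\frac1{n_0}\sum_{i\in I_0}\Sigma^{-1}\tilde x_i\hat e_i. \tag{3.1}$$
Each $D_l$ estimates the error of the pilot fit. The signal lost by truncating a residual is imputed from the next level.

### 3.2 Asymptotic properties

**Theorem 2.** *Assume Conditions* (A1)–(A2), *and let $0<\alpha<2$. If $A$ is a sufficiently large constant, then the estimate* (3.1) *satisfies, for all large $n$,*
$$\sup_{\mathcal P_\alpha}E\|\hat\beta-\beta\|\le Cn^{-r}.$$

There is no logarithmic factor, even at $d=2s$. The next theorem combines the two bounds and adds the cases $\alpha\ge2$.

**Theorem 3.** *Assume Conditions* (A1)–(A2), *and let $\alpha\ge2/3$. Let $R_n=\inf_{\hat\beta}\sup E\|\hat\beta-\beta\|$, where the supremum is over either $\mathcal P_\alpha$ or $\mathcal S_{\alpha,\eta}$.*

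(i) *If $d\le2s$ or $\alpha>2$, then $R_n\asymp n^{-1/2}$.*

(ii) *If $d>2s$ and $\alpha=2$, then $R_n\asymp(\log n/n)^{1/2}$.*

(iii) *If $d>2s$ and $\alpha<2$, then $n^{-r-o(1)}\le R_n\le Cn^{-r}$.*

Part (ii) covers arbitrarily small neighborhoods of the $t(2)$ law used in the simulations of [15].

## 4 Numerical values of the exponent

Table 1 evaluates (2.1) for $s=2$. As $d\to\infty$, the exponent tends to $\alpha/(2+\alpha)$, so the curse of dimensionality is real but bounded. For $1<\alpha<2$, this limit still exceeds the exponent $1-1/\alpha$ available without symmetry.

**Table 1** The minimax exponent $r$ for $s=2$

| | $d\le4$ | $d=5$ | $d=6$ | $d=8$ | $d=16$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha=1$ | 0.500 | 0.477 | 0.459 | 0.435 | 0.391 | 0.333 |
| $\alpha=3/2$ | 0.500 | 0.490 | 0.482 | 0.472 | 0.453 | 0.429 |

## 5 Discussion

For twice differentiable baselines and the infinite-variance errors considered here, a uniform extension of the rates in [15] to $d\ge5$ needs further assumptions. These could concern the structure of $\nu$, or the way in which the error law varies with the covariates. Our least favorable error laws oscillate rapidly in $z$, and the theorems show that closeness to a fixed law does not control this.

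Several questions remain open. The bounds in Theorem 3(iii) differ by a factor $n^{o(1)}$. We do not determine the exponent for all $\alpha<2/3$. Finally, the estimator is designed to show sharpness: it requires fixed $p$, knowledge of $(s,\alpha,M)$ and of the design, and an exhaustive search for the pilot fit.

## Appendix Proofs of theorems

### Appendix A Regularity conditions and preliminary facts

(A1) The vector $z$ has a density $f_z\le B$ on $[0,1]^d$, and $|X_1|\le B$, for a constant $B$.

(A2) The dimension $p$ and the law of $o$ are fixed, $\|x\|\le B$, $f_z\ge1/B$, and $\Sigma$ is nonsingular.

The Hölder norm $\|\nu\|_s$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of the highest order. Throughout, $n$ is large, $\omega=\log n$, and constants do not depend on $n$.

**Lemma 1.** *For each of the sequences $w_l,T_l,v_l,\rho_l$, the term with index $l+1$ is the $\lambda$-th power of the term with index $l$. Moreover $\rho_l\le w_l\le1\le v_l$, and*
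$$n\delta_0^2=v_0,\qquad \rho_{l+1}T_l^2=v_{l+1},\qquad T_l\delta_{l+1}\ge n^{-\sigma}. \tag{A.1}$$
*If $\alpha\ge2/3$, then also*
$$v_l\rho_{l+1}\le1. \tag{A.2}$$

*Proof.* The definitions give $2/\alpha-1=\kappa/(1-\lambda)$, $\lambda/\sigma=(1+\kappa)(1-\lambda)$ and $u\kappa=1-2r$. Hence
$$w_l=n^{-u(1-\lambda)\lambda^l},\qquad v_l=n^{u\kappa\lambda^l},\qquad\rho_l=n^{-u\lambda^l/\sigma}.$$
This proves everything up to and including the two identities in (A.1). The inequality in (A.1) follows from $\alpha\lambda/(1-\lambda)=2\sigma/(1+\sigma\kappa)\le1$.

For (A.2) we need $\kappa\le\lambda/\sigma$, that is, $\sigma\kappa(1+\kappa)\le1$. If $\kappa\le1$, this holds because $\sigma\le1/2$. If $\kappa>1$, then $\sigma\kappa(1+\kappa)=2/\alpha-1-\kappa<1$. □

In particular, $w_l$ and $\rho_l$ are nondecreasing in $l$, while $T_l$ and $v_l$ are nonincreasing.

**Random fields.** Fix a smooth $\chi$ with compact support in $(-1,1)^d$ and $\sum_{a\in\mathbb Z^d}\chi^2(\cdot-a)=1$. A *field of bandwidth* $h\le1$ is
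$$\xi(z)=\sum_a\zeta_a\chi(z/h-a),$$
where the $\zeta_a$ are independent standard normal variables, each conditioned on $|\zeta_a|\le\omega$. It satisfies $|\xi|\le2^d\omega$ and $\|\xi\|_s\le C\omega h^{-s}$.

**Lemma 2.** *Fix $z$ and write $\xi=\xi(z)$. For every number $|U|\le1$ and measurable $F$,*
$$\big|E\{e^{-U\xi-U^2/2}F(\xi+U)\}-EF(\xi)\big|\le Ce^{-(\omega-1)^2/2}\sup_{|t|\le2^d\omega+1}|F(t)|.$$

*Proof.* We have $\xi=c^\top\zeta$ for a unit vector $c$ of dimension $k\le2^d$. The standard normal density $\phi$ satisfies $\phi(\zeta)e^{-U\xi-U^2/2}=\phi(\zeta+Uc)$. Up to a common bounded normalizing factor, the two expectations are therefore the integrals of $\phi(\zeta)F(c^\top\zeta)$ over $[-\omega,\omega]^k+Uc$ and over $[-\omega,\omega]^k$. Both sets contain $[1-\omega,\omega-1]^k$, so the Gaussian tail bound completes the proof. □

**Clusters and testing.** Join observations $i$ and $j$ if $\|z_i-z_j\|_\infty<2h$, and call the connected components *$h$-clusters*. Distinct $h$-clusters involve disjoint sets of coefficients of any field of bandwidth at most $h$.

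Let $\mathcal E$ be the event that every $h$-cluster has at most $N$ members. If $\mathcal E$ fails, some point has $N$ others within distance $2Nh$, so $\Pr(\mathcal E^c)\le C_Nn(nh^d)^N$. When $nh^d$ is at most a negative power of $n$, we fix $N$ so that this tends to zero.

Let $\mathbb P_\pm$ be two mixtures of sample laws with $\beta_1=\pm\beta^*$. Suppose that, given the covariates, they factor over the clusters, with cluster densities $\mathcal L_\pm\ge\mathcal L_0/C$ on $\mathcal E$. Total variation is bounded by Hellinger distance, and squared Hellinger distance is subadditive over products [13, Section 2.4]. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\Pr(\mathcal E^c)+CH^{1/2},\qquad H=E\Big\{1_{\mathcal E}\sum_{\text{clusters}}\int\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_0}\Big\}. \tag{A.3}$$
The sign of any estimator is a test between the mixtures. So, under some model in their supports, the estimator errs by at least $\beta^*$ with probability at least $(1-\mathrm{TV})/2$.

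### Appendix B Proof of Theorem 1

Here $\sigma=s/d$ and $u>0$. Fix an integer $m\ge1$ with $u\kappa\lambda^m<r'-r$. In this appendix $m$ does not depend on $n$, constants may depend on $m$, and $a\lesssim b$ means $a\le C\omega^Cb$.

**Step 1. The priors.** Let $\xi_1,\dots,\xi_m$ be independent fields with bandwidths $h_l=\delta_l^{1/s}$. Then $h_1<\dots<h_m$ and $nh_l^d=\rho_l$. Put $\theta_l=w_l\omega^{-3}$ for $l<m$, and $\theta_m=\delta_m/v_m$. For numbers $|\vartheta_l|\le\theta_l$, define the following functions of $o$:
$$U_0=\vartheta_0X_1,\qquad U_l=\vartheta_l(\xi_l+U_{l-1})\quad(1\le l\le m),$$
$$P_l=(1-w_l)e^{-U_l\xi_{l+1}-U_l^2/2}\quad(0\le l<m),\qquad P_m=0,\qquad q_t=(1-P_t)\prod_{l<t}P_l\quad(0\le t\le m).$$
Since $|U_l|\le C\theta_l\omega$, we have $1-P_l=w_l\{1+O(1/\omega)\}$ for $l<m$. Thus $(q_t)$ is a probability vector. Let $\bar q_t$ be its value at $\vartheta=0$. Then $q_t=\bar q_t\{1+O(1/\omega)\}$ uniformly, $w_t/2\le\bar q_t\le w_t$ for $t<m$, and $\bar q_m\ge1/2$.

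For $t<m$, let $g_t(y)=\tau_t^{-1}f_\alpha(y/\tau_t)$, where $\tau_t=(2m)^{-1/\alpha}T_t\ge1$. The formula for the Student density gives $\tau_t^{-\alpha}g_t\le f_\alpha$, so $\bar q_tg_t\le f_\alpha/(2m)$. Therefore
$$g_m=\Big(f_\alpha-\sum_{t<m}\bar q_tg_t\Big)\Big/\bar q_m$$
is a symmetric probability density comparable to $f_\alpha$. Because $|f_\alpha^{(k)}|\le C_kf_\alpha$, for $k\ge0$ and $|a|\le1$ we have
$$|g_t^{(k)}(y-a)|\le C_kT_t^{-k}g_t(y)\quad(t<m),\qquad |g_m^{(k)}(y-a)|\le C_kg_m(y). \tag{B.1}$$
Also $g_t(y-a)\ge g_t(y)/C$ for every $t$.

Under hypothesis $\pm$, take $\vartheta_0=\pm\theta_0$ and $\vartheta_l=\theta_l$ for $l\ge1$. Given the fields and $o$, draw a *type* $t$ with probability $q_t$, draw $\varepsilon$ from $g_t$, and set $Y=U_m+\varepsilon$. This is model (1.1) with $\beta=(\pm\beta^*,0,\dots,0)^\top$, where
$$\beta^*=\theta_0\cdots\theta_m=\frac{\delta_0}{v_m\omega^{3m}}\ge n^{-r'},\qquad \nu=\sum_{l=1}^m\theta_l\cdots\theta_m\,\xi_l.$$
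Since $\theta_l\cdots\theta_m\le\delta_l/v_m$, we have $\|\nu\|_s\le C\omega/v_m\to0$. The error density $\sum_tq_tg_t$ is symmetric and equals $\{1+O(1/\omega)\}f_\alpha$. Both priors are therefore supported on $\mathcal S_{\alpha,\eta}$.

We reveal the types, which can only increase total variation, and apply (A.3) with $h=h_m$ and $\mathcal L_0=\prod_j\bar q_{t_j}g_{t_j}(y_j)$. It remains to show that $H\to0$.

**Step 2. A symmetry of the likelihood.** Fix covariates in $\mathcal E$, one $h_m$-cluster, and the types and responses of its members. Let $\mathcal C_0(i)=\{i\}$, and let $\mathcal C_l(i)$ be the $h_l$-cluster of $i$ for $l\ge1$. These sets are nested. The pairs $(l,\mathcal C_l(i))$ form a rooted tree with at most $N(m+1)$ nodes, whose leaves are the observations.

Give each node of level $l$ its own variable in $[-\theta_l,\theta_l]$. For observation $j$, use the variable of $(l,\mathcal C_l(j))$ as $\vartheta_l$ in Step 1. The cluster likelihood becomes a function of the node variables,
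$$\mathcal L=E_\xi\prod_j q_{t_j}(o_j)\,g_{t_j}\{y_j-U_m(o_j)\}. \tag{B.2}$$

Take a node of level $l\ge1$. Reverse the signs of its variable, of its children's variables, and of the coefficients of $\xi_l$ used by its members. For these members, $U_{l-1}$ and $\xi_l$ change sign, while the other $U_k$ and all the $P_k$ are unchanged. No other observation is affected. Since the coefficients are independent and symmetric, $\mathcal L$ is invariant under reversing the variables of a node and its children.

Restrict each variable to the endpoints $\pm\theta_l$, and expand $\mathcal L$ in products of the signs, with coefficients $\widehat{\mathcal L}(S)$ indexed by sets $S$ of nodes. By the invariance, if $\widehat{\mathcal L}(S)\ne0$, then a non-leaf node lies in $S$ exactly when an odd number of its children do.

Passing from $\mathcal L_+$ to $\mathcal L_-$ reverses all the leaf variables. So only sets $S$ with an odd number of leaves contribute to $\mathcal L_+-\mathcal L_-$. By the parity rule, such a set contains the root. Descending through children in $S$, we see that it contains the entire path from the root to some leaf $i$.

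Let $\mathcal O_i$ be the operator that takes the odd part in each of the $m+1$ variables on this path, evaluated at $\theta_0,\dots,\theta_m$. If $S$ contains the path, then $\widehat{\mathcal L}(S)$ is an average of values of $\pm\mathcal O_i\mathcal L$. Thus
$$|\mathcal L_+-\mathcal L_-|\le C\sum_i\max|\mathcal O_i\mathcal L|, \tag{B.3}$$
where the maximum is over the signs of the variables off the path.

**Step 3. The contribution of one path.** Fix $i$, write $\mathcal C_l=\mathcal C_l(i)$, and define
$$\mathcal A=\{l<m:\mathcal C_l\text{ has a member of type }l\},\qquad a_l=|\mathcal C_l\setminus\mathcal C_{l-1}|,\qquad Q_l=|\{j\in\mathcal C_l:t_j\ge l\}|.$$
Call a level $l\le m$ *terminal* if either

(a) $Q_l=0$; or

(b) $l<m$, $Q_l=1$, $l\notin\mathcal A$ and $a_{l+1}=0$.

If there is no terminal level, put $\gamma=1$. Otherwise let $J$ be the first one, and put $\gamma=T_{J-1}^{-1}$ if $J\ge1$ and $\gamma=0$ if $J=0$. We claim that
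$$|\mathcal O_i\mathcal L|\lesssim\Big(\beta^*\gamma\prod_{l\in\mathcal A}w_l^{-1}+n^{-1}\Big)\mathcal L_0. \tag{B.4}$$

Write $\partial_l$ for differentiation in the path variable of level $l$. The fundamental theorem of calculus gives $|\mathcal O_i\mathcal L|\le\beta^*\sup|\partial_0\cdots\partial_m\mathcal L|$. All mixed derivatives of the $U_l$ are $O(\omega)$. The factors in (B.2), together with their mixed derivatives in the path variables, therefore obey the following bounds.

- Each factor $P_l$ is $\lesssim1$.
- Each factor $g_t(y-U_m)$ is $\lesssim g_t(y)$, by (B.1).
- The factor $1-P_t$ of an observation $j$ of type $t<m$ is $\lesssim w_t$, unless it is differentiated in the variable of $(t,\mathcal C_t(j))$. Indeed, every other derivative of $U_t$ retains the factor $\vartheta_t$. In the exceptional case the bound is $\lesssim1$. That case requires $j\in\mathcal C_t$, and hence $t\in\mathcal A$.

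In each term of the product rule, each $\partial_l$ acts on only one factor. Consequently
$$|\mathcal O_i\mathcal L|\lesssim\beta^*\mathcal L_0\prod_{l\in\mathcal A}w_l^{-1}. \tag{B.5}$$
This proves (B.4) when there is no terminal level.

Suppose now that $J$ exists. Obtain $\mathcal L^\circ$ from (B.2) by replacing $g_t(y-U_m)$ with $g_t(y)$ for each member of $\mathcal C_J$ of type $t<J$. If $J=0$, then $\mathcal L^\circ=\mathcal L$. Otherwise $\mathcal L-\mathcal L^\circ$ telescopes into at most $N$ terms, each with a factor $g_t(y-U_m)-g_t(y)$ for some $t<J$. By (B.1), this factor and its derivatives are $\lesssim T_{J-1}^{-1}g_t(y)$. So $\mathcal L-\mathcal L^\circ$ satisfies (B.5) with the additional factor $\gamma$.

In $\mathcal L^\circ$, the factors of the modified observations depend neither on the path variable $\vartheta_J$ nor on $\xi_{J+1}$. In case (a), these are all the members of $\mathcal C_J$. Then $\mathcal L^\circ$ is free of $\vartheta_J$, and $\mathcal O_i\mathcal L^\circ=0$.

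In case (b), $\mathcal C_{J+1}=\mathcal C_J$ has exactly one further member $j$, and $t_j>J$. Only the factor of $j$ involves $\vartheta_J$ or the coefficients of $\xi_{J+1}$ used at $z_j$. Given all the other coefficients, this factor has the form
$$e^{-U_J\xi_{J+1}-U_J^2/2}F(\xi_{J+1}+U_J).$$
Here $F$ does not involve $\vartheta_J$, and $|F|\le C\bar q_{t_j}g_{t_j}(y_j)$ on the range in Lemma 2. By that lemma, reversing $\vartheta_J$ changes $\mathcal L^\circ$ by at most $n^{-1}\mathcal L_0$. This proves (B.4).

**Step 4. A counting inequality.** Define
$$W_l=v_0\prod_{k\in\mathcal A,\ k<l}w_k^{-1}\prod_{k=1}^l\rho_k^{a_k}.$$
We show that
$$\gamma^2W_m\le v_m. \tag{B.6}$$
First we prove by induction that, if no level below $l$ is terminal, then
$$W_l\le v_l\rho_{l+1}^{Q_l-1}\ \text{ when }Q_l\ge1,\qquad W_l\le T_{l-1}^2\ \text{ when }Q_l=0. \tag{B.7}$$
This holds for $l=0$, since $Q_0=1$. Suppose that it holds at a nonterminal level $l<m$, and put $k=Q_l-1+a_{l+1}\ge0$.

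If $l\in\mathcal A$, then $Q_{l+1}\le k$, and (A.1) gives
$$W_{l+1}\le T_l^2\rho_{l+1}^k=v_{l+1}\rho_{l+1}^{k-1}.$$
Both cases of (B.7) follow, because $\rho_{l+1}\le\rho_{l+2}\le1$.

If $l\notin\mathcal A$, then $1\le Q_{l+1}\le k+1$, and $k\ge1$ because $l$ is not terminal. By (A.2), $v_l\rho_{l+1}^k\le1$. Hence
$$W_{l+1}\le v_l\rho_{l+1}^k\le(v_l\rho_{l+1}^k)^\lambda=v_{l+1}\rho_{l+2}^k,$$
which completes the induction.

If there is no terminal level, (B.7) gives (B.6). Otherwise, for each $k\in\mathcal A$ with $k\ge J$, choose a member of $\mathcal C_k$ of type $k$. These members are distinct. At most $Q_J$ of them lie in $\mathcal C_J$, and for these we use $w_k^{-1}\le w_J^{-1}$. Each of the others joins the cluster at a level $e\in(J,k]$ and supplies its own factor $\rho_e\le\rho_k\le w_k$, which cancels $w_k^{-1}$. Thus $W_m\le W_Jw_J^{-Q_J}$. By (B.7), this is at most $T_{J-1}^2$ in case (a), and at most $v_J/w_J=T_J^2$ in case (b). In both cases $\gamma^2W_m\le1\le v_m$.

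**Step 5. Summation.** Under $\mathcal L_0$, the types are independent of each other and of the covariates, with probabilities $\bar q_t$. On $\mathcal E$, the pattern $(\mathcal A,(a_l),(Q_l))$ of observation $i$ takes boundedly many values, and it determines $\gamma$.

A given pattern requires $a_l$ new observations within distance $2Nh_l$ of $z_i$, for each $l$. It also requires, for each $l\in\mathcal A$, a member of type $l$ in a cluster of size at most $N$. By a union bound, the pattern occurs together with $\mathcal E$ with probability at most $C\prod_l\rho_l^{a_l}\prod_{l\in\mathcal A}w_l$. Combining (B.3), (B.4), (B.6) and $n\delta_0^2=v_0$, we obtain
$$H\lesssim\frac{n(\beta^*)^2}{v_0}\max_{\text{patterns}}\gamma^2W_m+\frac1n\le\frac1{v_m}+\frac1n .$$
Since $v_m$ is a positive power of $n$, we have $H\to0$. The theorem follows from (A.3). □

### Appendix C Proof of Theorem 2

Let $\mu(o)=\beta^\top x+\nu(z)$ and $\Delta=\mu-\check\mu$, so that $|\Delta|\le\Delta_0:=2(B+1)$. Integrals and $L^q$ norms refer to the law of $o$. Put $G_T(a)=E\{\psi_T(\varepsilon+a)\mid o\}$. For $T\ge2\Delta_0$ and $|a|\le\Delta_0$, symmetry and the tail bound give
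$$G_T(0)=0,\quad 0\le1-G_T'(a)\le CT^{-\alpha},\quad|G_T''(a)|\le CT^{-1-\alpha},\quad E\{\psi_T^2(\varepsilon+a)\mid o\}\le CT^{2-\alpha}. \tag{C.1}$$
Take $A\ge2\Delta_0$ so large that $G_A'\ge1/2$ on this range.

**Step 1. The pilot fit.** The unit Hölder ball has metric entropy $O(\epsilon^{-d/s})$ in the supremum norm [14, Theorem 2.7.1]. Hence $\log|\mathcal N|\le Cn^{1/2}$.

For $f\in\mathcal N$, the excess loss $Z_f=\int_0^{\mu-f}\psi_A(\varepsilon+a)\,da$ satisfies $|Z_f|\le2A|\mu-f|$ and $\|\mu-f\|_2^2/4\le EZ_f\le\|\mu-f\|_2^2/2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, the empirical mean of every $Z_f$ is within $EZ_f/2+C(\log|\mathcal N|+t)/n$ of $EZ_f$. Comparing $\check\mu$ with the net point closest to $\mu$ and integrating over $t$ gives
$$E\|\Delta\|_2^2\le C(n^{-\sigma}+n^{-1/2})\le Cn^{-\sigma}. \tag{C.2}$$

**Step 2. Three recursions.** Condition on the pilot sample, and fix a coordinate $j$. Set $K_0(o,o')=(\Sigma^{-1}\tilde x')_j$ and define $D_0$ by the formula for $D_l$. Then $D_0$ is the constant $\hat\beta_j-\check\beta_j$.

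Regard the $K_l$ as integral operators. Since $E(\tilde x\mid z)=0$ and $E\tilde xx^\top=\Sigma$, we have $K_0\Delta=\beta_j-\check\beta_j$, and $K_l(b^\top x+g)=b^\top x+\Pi_lg$ for $l\ge1$ and any bounded function $g$ of $z$. Taylor's theorem therefore gives $\|K_l\Delta-\Delta\|_\infty\le Ck_l^{-\sigma}$ for $l\ge1$.

For $l\ge1$, $|K_l(o,o')|$ is at most $Ck_l$ when $z$ and $z'$ share a cube, and at most $C$ otherwise. So the integral of $|K_l|$ in either argument is at most $C$, and that of $K_l^2$ is at most $Ck_l$. The kernel $K_0$ is bounded.

Write $G=G_{AT_l}$ and $\pi_l=1-G'(\Delta)$, so that $0\le\pi_l\le CA^{-\alpha}w_l$. The function $D_{l+1}$ is independent of block $I_l$. For $i\in I_l$, (C.1) gives
$$E(\hat e_i\mid o_i,D_{l+1})=G(\Delta)+\pi_lD_{l+1}=\Delta+\{G(\Delta)-\Delta G'(\Delta)\}+\pi_l(D_{l+1}-\Delta), \tag{C.3}$$
$$E(\hat e_i^2\mid o_i,D_{l+1})\le CA^{-\alpha}w_l(A^2T_l^2+D_{l+1}^2), \tag{C.4}$$
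with all functions evaluated at $o_i$. The term in braces is at most $CA^{-\alpha}w_lT_l^{-1}\Delta^2$ in absolute value. Define $b_0=|ED_0-K_0\Delta|$ and
$$b_l=\|ED_l-\Delta\|_1\quad(l\ge1),\qquad V_l=\sup_oED_l^2(o),\qquad\Gamma_l=\sup_{\|g\|_\infty\le1}\operatorname{var}\int gD_l .$$
Then $b_{m+1}\le\Delta_0$ and $V_{m+1}=\Gamma_{m+1}=0$. For a constant $C_0$ that does not depend on $A$ or $l$,
$$b_l\le C_0k_l^{-\sigma}+C_0A^{-\alpha}w_l(T_l^{-1}\|\Delta\|_2^2+b_{l+1}), \tag{C.5}$$
$$V_l\le C_0(k_l/n_l)A^{-\alpha}w_l(A^2T_l^2+V_{l+1})\qquad(l\ge1), \tag{C.6}$$
$$\Gamma_l\le C_0n_l^{-1}A^{-\alpha}w_l(A^2T_l^2+V_{l+1})+C_0A^{-2\alpha}\Gamma_{l+1}. \tag{C.7}$$
The first term of (C.5) is absent when $l=0$.

Inequality (C.5) follows by applying $K_l$ to (C.3). For (C.6), condition on $D_{l+1}$ and bound the conditional variance of $D_l(o)$ using (C.4). By (C.3) and Minkowski's inequality, the conditional mean has second moment at most $C(1+A^{-2\alpha}w_l^2V_{l+1})$. This is absorbed because $k_l\ge n_l$ and $v_l\ge1$.

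For (C.7), write $\int gD_l=n_l^{-1}\sum_{i\in I_l}(K_l^*g)(o_i)\hat e_i$, where the adjoint satisfies $\|K_l^*g\|_\infty\le C$. The conditional variance gives the first term. The random part of the conditional mean is $\int(K_l^*g)\pi_lD_{l+1}$, which gives the second.

**Step 3. Solving the recursions.** Choose $A$ so that also $C_0A^{-\alpha}\le2^{-d-1}\le1/4$. Since $k_l/n_l\le2^d/\rho_l$, backward induction in (C.6), with (A.1), yields
$$V_l\le A^2v_l/\rho_l=A^2T_{l-1}^2\qquad(l\ge1).$$
Since $n_l\ge n2^{-l-3}$, (C.7) then gives
$$\operatorname{var}D_0=\Gamma_0\le C\sum_l4^{-l}2^lv_l/n\le Cv_0/n=C\delta_0^2.$$
For the bias, use $w_0\cdots w_{l-1}=\delta_0/\delta_l$ and $k_l^{-\sigma}\le C2^l\delta_l$ in (C.5). By (A.1) and $4^{-m-1}\le1/n$,
$$b_0\le C\delta_0\sum_l2^{-l}+\delta_0\|\Delta\|_2^2\sum_l\frac{4^{-l}}{T_l\delta_{l+1}}+4^{-m-1}\Delta_0\le C\delta_0(1+n^\sigma\|\Delta\|_2^2).$$
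Averaging over the pilot sample and using (C.2), we conclude that $E|\hat\beta_j-\beta_j|\le C\delta_0=Cn^{-r}$. The argument is valid for every value of the tail constant $M$. □

### Appendix D Proof of Theorem 3

Part (iii) follows from Theorems 1 and 2. The bound $R_n\ge cn^{-1/2}$ always holds: take $\nu=0$ and independent errors with density $f_\alpha$, which has finite Fisher information, and compare two values of $\beta_1$ of order $n^{-1/2}$.

*Upper bounds in* (i) *and* (ii). If $d\le2s$, apply Theorem 2 with tail index $\min(\alpha,1)$. If $\alpha\ge2$, use the estimate $n^{-1}\sum_i\Sigma^{-1}\tilde x_i\psi_T(Y_i)$ with $T=\sqrt n$. We have $E\{\Sigma^{-1}\tilde x\mu(o)\}=\beta$, and the first two relations in (C.1) hold for every $\alpha$. So the bias is $O(1/n)$. Integrating the tail bound shows that $E\psi_T^2(Y)$ is $O(\log n)$ for $\alpha=2$ and $O(1)$ for $\alpha>2$. This gives the stated rates.

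*Lower bound in* (ii). Since $d>2s$, we can fix a small $a>0$ such that $h=n^{-(1/2-2a)/s}$ satisfies $nh^d\le n^{-3a}$. Let $\xi$ be a field of bandwidth $h$. For $0<c\le1$, put
$$\beta^*=c(\omega/n)^{1/2},\qquad\delta=n^a\beta^*,\qquad U=\pm n^{-a}X_1,\qquad P=e^{-U\xi-U^2/2},\qquad T=n^{a/4}.$$
Let $g$ be the probability density proportional to $(1+y^2)^{-1/2}(1+y^2/T^2)^{-1}$. Its normalizing integral is of order $\omega$, and direct calculation gives
$$g\le CT^2f_2,\qquad|g'(y)|\le\frac{Cg(y)}{1+|y|},\qquad\int\frac{g^2(y)\,dy}{(1+|y|)^2f_2(y)}\le\frac C\omega. \tag{D.1}$$

Set $Y=\delta(\xi+U)+\varepsilon$, where $\varepsilon$ has density $Pf_2+(1-P)g$. This density is symmetric and equals $\{1+O(\omega n^{-a/2})\}f_2$, and its derivative is bounded by $Cf_2$. Also $\beta_1=\pm\beta^*$ and $\|\delta\xi\|_s\le C\omega^{3/2}n^{-a}\to0$. Both priors are thus supported on $\mathcal S_{2,\eta}$. We apply (A.3) with $\mathcal L_0=\prod_jf_2(y_j)$.

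Reversing the signs of both $U$ and $\xi$ preserves the error density and reverses the regression function, which is $O(\delta\omega)$. Hence $|\mathcal L_+-\mathcal L_-|\le C\delta\omega\mathcal L_0$ for every cluster of size at most $N$. The expected number of clusters with at least two members is $O(n^{1-3a})$. They contribute $O(\omega^3n^{-a})$ to $H$.

For a cluster with one member,
$$\mathcal L_\pm(y)=E\big[P\,(f_2-g)\{y-\delta(\xi+U)\}\big]+E\,g(y-\delta\xi\mp\beta^*X_1).$$
By Lemma 2, the first term differs between the hypotheses by at most $n^{-1}f_2(y)$. By (D.1), the second differs by at most $C\beta^*g(y)/(1+|y|)$. These clusters therefore contribute at most $Cn(\beta^*)^2/\omega+C/n$ to $H$.

Thus $H\le Cc^2+o(1)$, where $C$ does not depend on $c$. For small $c$, (A.3) shows that the total variation is eventually at most $1/2$. It follows that $R_n\ge\beta^*/4$. □
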